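# Optimal Quadrature Guarantees for Stein Variational Gradient Descent and MMD Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic particle methods are widely used to approximate a distribution by $N$ points. Stein variational gradient descent (SVGD) and the gradient flow of the maximum mean discrepancy (MMD) often integrate more accurately than independent samples, yet their finite-particle guarantees stop at the Monte Carlo rate $N^{-1/2}$. We prove that both methods attain the optimal rate for Sobolev kernels of order $s$ and smooth positive targets on a compact $d$-dimensional manifold. Started near the target and stopped at a suitable time, SVGD reaches a kernel Stein discrepancy of $O(N^{-(s-1)/d})$ and the MMD flow reaches an MMD of $O(N^{-s/d})$. Independent initial points cost a logarithmic factor. No $N$-point rule does better, even with weights. A tempering phase whose length does not depend on $N$ removes the need to start near the target. The proof applies, at every spatial scale, the trapping argument used by Buskulic, Quéau and Fadili for deep inverse priors.

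## 1 Introduction

### 1.1 Problem Statement

Let $\rho$ be a probability density on a compact $d$-dimensional manifold $M$. The quadrature problem asks for points whose empirical measure $\mu=\frac1N\sum_i\delta_{x_i}$ has a small worst-case error
$$\|\mu-\rho\|_{H^{-r}}=\sup_{\|f\|_{H^r}\le1}\Big|\frac1N\sum_i f(x_i)-\int f\rho\Big|,\qquad r>d/2 .$$
Independent samples give $N^{-1/2}$, whereas the best possible order is $N^{-r/d}$.

Particle methods choose the points by running
$$\dot x_i=\frac1N\sum_{j=1}^N V(x_i,x_j)-\int V(x_i,y)\rho(y)\,dy, \tag{1}$$
where $V$ is built from a positive definite kernel $k$. On the torus, SVGD [18] takes $V(x,y)=k(x,y)\nabla\log\rho(y)+\nabla_yk(x,y)$. The integral in (1) then vanishes, so only the score of $\rho$ is needed. The MMD flow [1] takes $V(x,y)=-\nabla_xk(x,y)$.

Xu, Korba and Slepčev [27] observed that such algorithms beat independent sampling, and proved bounds for optimally placed points. The accuracy of the points that (1) actually produces has remained open. The MMD is not convex in the positions, and finite-particle SVGD has no known objective at all. We ask whether (1) reaches the optimal rate.

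### 1.2 Contributions

We answer positively for kernels of finite smoothness, such as Matérn kernels. We first prove a deterministic statement: if the initial points resolve a density close to $\rho$ down to a scale $h$, then (1) brings the $H^{-r}$ error down to $O(h^r)$. We then chain this statement along finitely many tempered targets, which allows a uniform initialization for every smooth positive $\rho$. With $h\asymp N^{-1/d}$, the bounds match the lower bound up to constants.

The starting point is the analysis of deep inverse priors by Buskulic, Quéau and Fadili [8]. They train a two-layer generator with a frozen output layer so that its image under a forward operator matches an observation. Their argument has three steps:

1. The Jacobian stays well conditioned while the parameters move little.
2. The parameters move little while the Jacobian is well conditioned.
3. Continuity closes the loop, and early stopping then gives the error bound.

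The MMD flow is a problem of this form. The particles are the hidden weights, the output is $\mu$, and the forward operator is the square root of the kernel operator. However, the condition in [8] requires the nonzero singular values of that operator to be bounded below, and ours tend to zero. We therefore run the argument on each frequency band, where the conditioning is bounded. We measure motion by how much the flow deforms $M$, and we stop when the bands being fitted reach the scale $h$. This version needs no objective function, so it also covers SVGD.

### 1.3 Relation to Prior Work

**Finite-Particle SVGD.** Shi and Mackey [24] proved a rate of $(\log\log N)^{-1/2}$ in kernel Stein discrepancy (KSD). Banerjee, Balasubramanian and Ghosal [4] improved it to $N^{-1/2}$ and suggested that this order is optimal. The recent analysis [28] obtains the same order with fewer iterations. These results hold on $\mathbb R^d$ for broad classes of kernels and initializations. Our setting is narrower, and in it the exponent $1/2$ improves to the sharp value $(s-1)/d$, which can be arbitrarily large. Tempering for SVGD was proposed in [13], and a version on manifolds in [19].

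**MMD Flows and Quadrature.** Chen et al. [9] point out the gap between MMD minimizers and computable point sets, and prove that stationary points integrate a fixed function with error $o(\mathrm{MMD})$. For energy kernels, [22] gives an $N^{-1/2}$ mean-field estimate on bounded time intervals. Kernel thinning [15] is a different algorithm, whose guarantees reach $N^{-1}$ up to logarithms. Optimal equal-weight rules for the uniform law on spheres exist by a topological argument [6, 7].

**Trapping Arguments.** The argument of [8] descends from the theory of lazy training [12, 21]. The closest results to ours are those of Chizat, Colombo, Colombo and Fernández-Real [10, 11], who prove local polynomial convergence of the mean-field MMD and SVGD equations. They treat regular densities, which excludes empirical measures. We also borrow Littlewood–Paley commutator estimates from the theory of transport equations [2], and frequency envelopes from Tao [26].

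## 2 Quadrature Guarantees

### 2.1 Notations

We write $|x-y|$ for the geodesic distance, $dy$ for the normalized volume and $W_\infty$ for the $\infty$-Wasserstein distance. The class $\Psi^\alpha$ consists of the pseudodifferential operators of order $\alpha$ and type $(1,0)$. The integral operator of $k$ is $K$.

Fix finitely many smooth vector fields $W_a$ such that $\sum_a(W_a\cdot\xi)W_a=\xi$ for all tangent vectors $\xi$. On the torus, take the coordinate fields. On a submanifold of Euclidean space, take their tangential projections. Set
$$S_af=\rho^{-1}\operatorname{div}(\rho fW_a),\qquad S_a^*\nu=-\rho\,W_a\cdot\nabla(\nu/\rho),\qquad K_\rho=\sum_aS_aKS_a^* .$$
SVGD is (1) with $V(x,y)=\sum_aS_a[k(x,\cdot)](y)\,W_a(x)$, which is the usual formula on the torus. With $\nu=\mu-\rho$, the two discrepancies are $\mathrm{MMD}^2=\langle K\nu,\nu\rangle$ and $\mathrm{KSD}^2=\langle K_\rho\nu,\nu\rangle$.

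A probability measure $\mu$ is an **$h$-sample** of a density $q$ if, for every $u\ge h$, there is a probability density $q^u$ with
$$W_\infty(\mu,q^u)\le u,\qquad |q^u-q|\le (h/u)^{1/2}q .$$

A probability density $g_0\rho$ is **$\delta$-warm** if $|g_0(x)-g_0(y)|\le\omega(|x-y|)$ for a nondecreasing function $\omega$ such that $\omega(u)u^{-1/4}$ is nonincreasing and $\int_0^1\omega(u)\,du/u\le\delta$. For example, it suffices that $g_0$ be $\frac14$-Hölder with constant $\delta/4$.

Finally, $\rho_\lambda$ is the density proportional to $\rho^\lambda$.

### 2.2 Main Result

**Standing Assumptions.**

> **A-1.** $M$ is a smooth compact connected Riemannian manifold without boundary, and $\rho$ is smooth and positive.
>
> **A-2.** $k$ is symmetric, and $K\in\Psi^{-2s}$ is elliptic and strictly positive definite.
>
> **A-3.** $s\ge3/2$. Moreover, either $s>(d+1)/2$, or $s=(d+1)/2$ and $k$ is Lipschitz.

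The Matérn operator $K=(1-\Delta_M)^{-s}$ satisfies A-2. We put $m=2s-2\ge1$. The operator $K_\rho$ is elliptic of order $-m$, and its null space is spanned by $\rho$. Hence
$$\mathrm{MMD}\asymp\|\mu-\rho\|_{H^{-s}},\qquad \mathrm{KSD}\asymp\|\mu-\rho\|_{H^{-(s-1)}} .$$

**Well-posedness.** For $s>(d+1)/2$, the kernel $V$ is continuous and (1) has global solutions. For $s>d/2+1$, it is $C^1$ and the solution is unique. For $s=(d+1)/2$, it is bounded but may jump on the diagonal. We then use Filippov solutions, and the proof only needs the diagonal values to be bounded.

An **$h$-trajectory** is an absolutely continuous path that solves (1) up to an error of at most $h^{m+1}$ in each velocity. Its empirical measure at time $t$ is $\mu_t$.

**Theorem 1.** *Consider SVGD or the MMD flow under A-1 to A-3, and fix $\sigma\in(2s-\frac32,\,2s-1)$. There are positive constants $\delta,c,h_0,t_*$ and an integer $n$ such that the following holds for every $r\in(d/2,\sigma)$. No constant depends on $N$ or $h$.*

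*(i) (Warm start.) Let $h\le\delta^4$, and let $\mu_0$ be an $h$-sample of a $\delta$-warm density. Every $h$-trajectory satisfies*
$$\|\mu_t-\rho\|_{H^{-r}}\le C(1+t)^{-r/m}\qquad\text{for all}\qquad 0\le t\le T:=(\delta^4/h)^m-1 .$$
*In particular, the error at time $T$ is $O(h^r)$.*

*(ii) (Cold start.) Let $h\le h_0$, and let $\mu_0$ be an $h$-sample of the uniform density. Follow $h$-trajectories for a time $t_*$ with each of the targets $\rho_{1/n},\dots,\rho_{(n-1)/n}$ in turn, and then for a time $ch^{-m}$ with the target $\rho$. The final measure $\mu$ satisfies $\|\mu-\rho\|_{H^{-r}}\le Ch^r$.*

*(iii) (Optimality.) For all points $x_1,\dots,x_N$ and all real weights $a_i$,*
$$\Big\|\sum_ia_i\delta_{x_i}-\rho\Big\|_{H^{-r}}\ge C^{-1}N^{-r/d}.$$

We comment on the statement before proving it.

- **Rates.** Stratified points, such as a grid on the torus in case (ii), are $h$-samples with $h\asymp N^{-1/d}$ (Lemma 2). For both algorithms, the theorem then gives the optimal orders
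$$\mathrm{MMD}\asymp N^{-s/d},\qquad \mathrm{KSD}\asymp N^{-(s-1)/d}.$$
The second requires $s>d/2+1$, which is also the condition for an empirical measure to have finite KSD. For independent initial points, the upper bounds hold with probability at least $1-1/N$, with $N/\log N$ in place of $N$.

- **Smoother integrands.** A single output is optimal for all $r\in(d/2,\sigma)$, and $\sigma$ can be arbitrarily close to $2s-1$. The particles therefore exploit almost twice the smoothness of the kernel's own space $H^s$.

- **Discrete time.** If $s>d/2+1$, Euler's method with a step equal to a small multiple of $h^{m+1}$, interpolated along geodesics, is an $h$-trajectory because $V$ is $C^1$. The optimal rate is reached in $O(N^{(4s-3)/d})$ iterations.

- **Stopping.** For the exact MMD flow with $s>(d+1)/2$, the MMD is nonincreasing, so its bound persists at all later times. For SVGD we claim nothing after the stopping time.

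## 3 Proof

We first split the residual into frequency bands and deduce the theorem from a bound on each band. The four lemmas that this requires are proved afterwards.

Let $\nu_t=\mu_t-\rho$, and let $\mathcal V\in\Psi^{-m-1}$ be the operator with kernel $V$. The velocity in (1) is $\mathcal V\nu_t$. The linearized equation is $\partial_t\nu=-L\nu$, where $L\nu=\operatorname{div}(\rho\,\mathcal V\nu)$.

- For SVGD, $L=\rho K_\rho$. It is self-adjoint and nonnegative for the inner product $\int fg/\rho$, with null space spanned by $\rho$.
- For the MMD flow, $L=-\operatorname{div}(\rho\nabla K\,\cdot)$. It is self-adjoint and nonnegative for $\langle Kf,g\rangle$, with null space spanned by $K^{-1}1$.

In both cases, $L$ is elliptic of order $-m$ and the inner product defines an equivalent norm on a Sobolev space. The orthogonal projection $\Pi$ onto the null space is smoothing, and it annihilates distributions of total mass zero. Thus $L+\Pi$ is elliptic, self-adjoint and injective, hence invertible.

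Put $P=(L+\Pi)^{-1}$. Choose $\chi\in C_c^\infty(0,\infty)$ with $\sum_{j\ge0}\chi(2^{-jm}z)=1$ on the spectrum of $P$. For $\ell\in\{1,\frac12,\frac14,\dots\}$, define
$$\Delta_\ell=\chi(\ell^mP),\qquad\text{so that}\qquad\sum_\ell\Delta_\ell=\mathrm{Id}.$$
All sums over $\ell$ are over these dyadic values. The band $\ell$ relaxes at a rate of order $\ell^m$, so the scale being fitted at time $t$ is $\ell_t=(1+t)^{-1/m}$.

In the setting of (i), put
$$\varepsilon(u)=\omega(u)+(h/u)^{1/4},\qquad\varepsilon_t=\varepsilon(\ell_t).$$
Since $(h/\ell_T)^{1/4}=\delta$ and $\ell_t^m\,dt=-m\,d\ell_t/\ell_t$, we have, for $t\le T$,
$$\varepsilon(u')\le\varepsilon(u)\max\Big(\frac u{u'},\frac{u'}u\Big)^{1/4},\qquad \varepsilon_t\le2\delta,\qquad\int_0^T\varepsilon_\tau\ell_\tau^m\,d\tau\le5m\delta. \tag{2}$$
The quantity that we trap is
$$X(t)=\max_{\ell\ge h}\frac{\|\Delta_\ell\nu_t\|_\infty}{\Omega(\ell,t)},\qquad 
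\Omega(\ell,t)=\begin{cases}\varepsilon(\ell),&\ell\le\ell_t,\\ \varepsilon_t(\ell_t/\ell)^\sigma,&\ell\ge\ell_t.\end{cases}$$
We also set $\gamma=m+1-\sigma\in(0,\frac12)$ and $p_\ell(x,y)=\ell^{-d}(1+|x-y|/\ell)^{-d-1}$, so that $\int p_\ell(x,y)\,dy\lesssim1$.

Constants hidden in $\lesssim$ do not depend on $N,h,t,\ell,\omega,\delta$, or on the parameter $B$ of Lemma 3. They are uniform over the targets $\rho_\lambda$, $0\le\lambda\le1$.

**Proof of (i).** By Lemma 3, for $t\le T$ we have $X(t)\lesssim1$, and $\mu_t$ is a $Ch$-sample of a bounded density. For $\ell<h$, Lemmas 1 and 2 and the inequality $p_\ell\le(h/\ell)^dp_h$ give
$$\|\Delta_\ell\nu_t\|_{L^1}\lesssim1,\qquad\|\Delta_\ell\nu_t\|_\infty\lesssim(h/\ell)^d .$$
Hence $\|\Delta_\ell\nu_t\|_{L^2}\lesssim(h/\ell)^{d/2}$ for these $\ell$. By Lemma 1(iii), (2) and $d/2<r<\sigma$,
$$\|\nu_t\|_{H^{-r}}\lesssim\sum_{\ell\ge h}\ell^r\Omega(\ell,t)+\sum_{\ell<h}\ell^r(h/\ell)^{d/2}\lesssim\varepsilon_t\ell_t^r+h^r\lesssim\ell_t^r .$$

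**Proof of (ii).** Choose $n$ so large that each ratio $f_j=\rho_{(j-1)/n}/\rho_{j/n}$ is at most $2$ and is $\frac14$-Hölder with constant $\delta/16$. With $C_1$ from Lemma 4, put $R_1=1$ and $R_{j+1}=C_1(2R_j+1)$. Then choose $t_*$ so that $\ell_*=\ell_{t_*}$ satisfies
$$2R_n\ell_*^{1/4}\big(4+\log(1/\ell_*)\big)\le\delta/2 .$$
Finally, take $h_0$ with $C_1^nh_0\le\min(\ell_*^2,\delta^4\ell_*)$.

We claim that, at the start of stage $j$, the particles form a $C_1^{j-1}h$-sample of a density $g\rho_{(j-1)/n}$ with
$$|g(x)-g(y)|\le R_j\min(|x-y|,\ell_*)^{1/4}.$$
This holds for $j=1$ with $g=1$. Suppose it holds for $j$. Since $g$ takes the value $1$ somewhere, $g\le2$. The density relative to the new target $\rho_{j/n}$ is $gf_j$, which has the modulus
$$\omega(u)=2R_j\min(u,\ell_*)^{1/4}+(\delta/8)u^{1/4}.$$
This modulus meets the conditions for $\delta$-warmness, and $\omega(u)\le(2R_j+1)u^{1/4}$. If $j<n$, Lemma 4 gives the claim for $j+1$. At stage $n$, apply (i) with $C_1^{n-1}h$ in place of $h$, choosing $c$ small and decreasing $h_0$ if necessary.

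**Proof of (iii).** This is Bakhvalov's classical argument [3]. In a chart, take $2N$ disjoint cubes of side $\asymp N^{-1/d}$. At least $N$ of them contain no $x_i$. Let $f$ be the sum of rescaled copies of a fixed nonnegative bump on these cubes. Then $f(x_i)=0$ for all $i$, and $\int f\rho\gtrsim1$. Also $\|f\|_{H^r}\lesssim N^{r/d}$ for integer $r\ge0$, hence for all $r\ge0$ by interpolation. ∎

It remains to prove the lemmas. Call a family of operators $(U_\ell)$ **localized** if $\ell^\alpha U_\ell$ is bounded in $\Psi^{-\alpha}$ for every real $\alpha$.

**Lemma 1 (Linearized dynamics).**

*(i) The operators $e^{c_0t\ell^m}G_{\ell,t}$, where $G_{\ell,t}=\Delta_\ell e^{-t(L+\Pi)}$, are localized uniformly in $t\ge0$, for some $c_0>0$.*

*(ii) The kernels of a localized family satisfy, for all $i,j,\kappa\ge0$,*
$$|\nabla_x^i\nabla_y^jU_\ell(x,y)|\lesssim_{i,j,\kappa}\ell^{-d-i-j}(1+|x-y|/\ell)^{-\kappa}.$$
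*The same bounds hold for $(W_a(x)\cdot\nabla_x+W_a(y)\cdot\nabla_y)U_\ell(x,y)$. Moreover, $\|U_\ell1\|_{C^1}+\|U_\ell\rho\|_{C^1}\lesssim\ell$.*

*(iii) For $0\le b\le2$,*
$$\|\mathcal V\Delta_\ell\nu\|_{C^b}\lesssim\ell^{m+1-b}\|\Delta_\ell\nu\|_\infty,\qquad \|\Delta_\ell\nu\|_{H^{-r}}\lesssim\ell^r\|\Delta_\ell\nu\|_{L^2}.$$

*(iv) For small $h$, the kernel $V_h$ of $\mathcal V-\sum_{\ell\ge h}\mathcal V\Delta_\ell$ satisfies $|V_h|\lesssim h^{m+1}p_h$.*

*Proof.* (i) We use Beals' criterion ([5]; [23, Theorem 5.3.1]). It states that a family is bounded in $\Psi^\alpha$ if and only if each of its iterated commutators with smooth vector fields and $j$ smooth functions is uniformly bounded from $H^\beta$ to $H^{\beta-\alpha+j}$, for every $\beta$.

Along the targets $\rho_\lambda$, the isomorphisms $L+\Pi:H^\beta\to H^{\beta+m}$ depend continuously on $\lambda\in[0,1]$. Their inverses are therefore uniformly bounded. The identity $[Z,P]=-P[Z,L+\Pi]P$ and the criterion show that $P$ is bounded in $\Psi^m$. This makes all the estimates below uniform in $\lambda$.

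Let $\mathcal R_z=(z-\ell^mP)^{-1}$ for nonreal $z$ in a bounded set. By self-adjointness, commutation with integer powers of $P$, and interpolation, both $\mathcal R_z$ and $\ell^mP\mathcal R_z$ have norm $O(|\operatorname{Im}z|^{-1})$ on every $H^\beta$. An iterated commutator of $\mathcal R_z$ involving $j$ functions is a sum of products
$$\mathcal R_z\prod_i(P_iP^{-1})(\ell^mP\mathcal R_z),\qquad P_i\in\Psi^{m-j_i},\quad\sum_ij_i=j,$$
where the $P_i$ are iterated commutators of $P$. It thus gains $j$ derivatives, with a norm polynomial in $|\operatorname{Im}z|^{-1}$.

For $f\in C_c^\infty(0,\infty)$, the Helffer–Sjöstrand formula [14, Chapter 8] reads
$$f(\ell^mP)=-\pi^{-1}\int_{\mathbb C}\bar\partial\tilde f(z)\,\mathcal R_z\,d^2z .$$
Here $\tilde f$ is a compactly supported extension of $f$ such that $\bar\partial\tilde f$ vanishes to infinite order on $\mathbb R$. Hence $f(\ell^mP)$ is bounded in $\Psi^0$, uniformly over bounded sets of $f$.

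Apply this to $z^{-j}f(z)$ for $j\in\mathbb Z$, and multiply by $P^j$. We find that $\ell^{-jm}f(\ell^mP)$ is bounded in $\Psi^{jm}$. Geometric means of the symbol bounds give the intermediate orders, so $f(\ell^mP)$ is localized. Finally, the functions $\chi(z)e^{\theta(c_0-1/z)}$, $\theta\ge0$, form a bounded set when $c_0$ is small. Take $\theta=t\ell^m$.

(ii) In a chart, a derivative of order $j$ in $\xi$ of the symbol is $O(\ell^{-\alpha}\langle\xi\rangle^{-\alpha-j})$ for every $\alpha$, and so are its $x$-derivatives. Taking $\alpha=-j$ and $\alpha=\kappa-j$ bounds it by $C\ell^j(1+\ell|\xi|)^{-\kappa}$. Fourier inversion and integration by parts give the kernel bound. Away from the diagonal, the kernel and its derivatives are smaller than every power of $\ell$.

The second kernel is that of $[W_a\cdot\nabla,U_\ell]-U_\ell\circ\operatorname{div}W_a$. This family is localized, because commutation with a vector field preserves the order. The last claim holds because $\ell^{-1}U_\ell$ is bounded in $\Psi^1$.

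(iii) Write $\Delta_\ell=\tilde\chi(\ell^mP)\Delta_\ell$, where $\tilde\chi\in C_c^\infty(0,\infty)$ equals $1$ on the support of $\chi$. The family $\ell^{-m-1}\mathcal V\tilde\chi(\ell^mP)$ is localized, so (ii) gives the first bound. The family $\ell^{-r}\tilde\chi(\ell^mP)$ is bounded in $\Psi^r$, which gives the second.

(iv) Off the diagonal, (ii) yields
$$|V_h(x,y)|\lesssim\sum_{\ell<h}\ell^{m+1-d}(1+|x-y|/\ell)^{-d-1}.$$
This proves the claim if $m+1>d$, and also if $m+1=d$ and $|x-y|\ge h$. In the remaining case, $V$ is bounded by A-3. The kernel $V-V_h$ is then $O(1)$ where $|x-y|=h$, and its $y$-gradient is $O(\sum_{\ell\ge h}\ell^{-1})=O(1/h)$. Therefore $V-V_h$, and hence $V_h$, is $O(1)$ for $|x-y|\le h$. ∎

**Lemma 2 (Samples).**

*(i) Let $\mu$ be a $Ch$-sample of a density $q\le C$, and let $h\le u\le\ell\le1$. Then $\int p_\ell(x,y)\,d\mu(y)\lesssim1$. If $|\psi|+u|\nabla\psi|\le p_\ell(x,\cdot)$, then*
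$$\Big|\int\psi\,d(\mu-q)\Big|\lesssim(h/u)^{1/4}.$$

*(ii) Let $q$ be bounded above and away from zero, and let $N$ be large. There is a partition of $M$ into $N$ cells such that any choice of one point per cell is a $CN^{-1/d}$-sample of $q$. Moreover, $N$ independent draws from $q$ form a $C(\log N/N)^{1/d}$-sample with probability at least $1-1/N$.*

*Proof.* (i) Take $u'=C\sqrt{hu}$, and couple $\mu$ with $q^{u'}\le2q$ with displacements at most $u'\lesssim\ell$. Over such distances, $p_\ell(x,\cdot)$ changes by a bounded factor, which proves the first claim. Replacing $\mu$ by $q^{u'}$ changes the integral of $\psi$ by $O(u'/u)=O((h/u)^{1/2})$. Replacing $q^{u'}$ by $q$ changes it by $O((h/u)^{1/4})$.

(ii) A connected Ahlfors $d$-regular space of finite measure can be partitioned into $N$ cells of equal mass and diameter $O(N^{-1/d})$ [16]. For the resulting stratified points, take $q^u=q$.

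For independent points, consider the radii $u=2^jh\le\operatorname{diam}M$. The Voronoi cells of a maximal $(u/2)$-separated set have diameter at most $u$ and $q$-mass $\gtrsim u^d$. By Chernoff's bound, a given cell $E$ violates
$$|\mu(E)/q(E)-1|\le(h/2u)^{1/2}$$
with probability at most $2e^{-c'Nh^d}$. There are $O(h^{-d})$ cells over all radii. For the stated $h$, no cell violates the inequality, with probability at least $1-1/N$. The density equal to $q\,\mu(E)/q(E)$ on each cell $E$ then serves for all radii in $[u,2u)$. For radii above the diameter, use $q$ itself. ∎

For the next lemma, let $w_t=\sum_{\ell\ge h}\mathcal V\Delta_\ell\nu_t$ be the smooth part of the velocity, and let $\Phi_t$ be its flow. Define
$$g_t\rho=(\Phi_t)_\#(g_0\rho),\qquad\zeta_t=\mu_t-g_t\rho,\qquad D(t)=\max_i|x_i(t)-\Phi_t(x_i(0))|.$$
For any point $x$ and any test function $\psi$,
$$\int\psi\,d\nu_t=\int\psi\,d\zeta_t+\int\psi\,(g_t-g_t(x))\rho+(g_t(x)-1)\int\psi\rho. \tag{3}$$

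**Lemma 3 (Trapping).** *In the setting of Theorem 1(i), let $\delta$ be small and $1\le B\le1/\delta$. For $t\le T$, let $(H_t)$ be the statement that $X\le B$ and $D\le h$ on $[0,t]$.*

*(i) If $(H_t)$ holds and $\tau\le t$, then $D(\tau)\le h/2$, the measure $\mu_\tau$ is a $Ch$-sample of $g_\tau\rho$, and*
$$\|w_\tau\|_{C^b}\lesssim B\varepsilon_\tau\ell_\tau^{m+1-b}\quad\text{for }b\in\{\gamma,1,\tfrac32\}, \tag{4}$$
$$\|g_\tau-1\|_\infty\lesssim B\delta,\qquad|g_\tau(x)-g_\tau(y)|\lesssim\omega(|x-y|)+B\varepsilon_\tau(|x-y|/\ell_\tau)^{1/2}. \tag{5}$$

*(ii) There is $C_0\ge1$ such that $X(0)\le C_0$, and such that $(H_t)$ implies $X(t)\le C_0(1+B^2\delta)$.*

*(iii) If $B=4C_0$ and $\delta\le B^{-2}$, then $(H_T)$ holds.*

*Proof.* (i) By Lemma 1(iii), $\|w_\tau\|_{C^b}\lesssim B\sum_{\ell\ge h}\ell^{m+1-b}\Omega(\ell,\tau)$. For $b\in\{1,\frac32\}$, the terms decay geometrically on both sides of $\ell_\tau$, because $m+1-b>\frac14$ and $b>\gamma$. For $b=\gamma$, use $\Omega(\ell,\tau)\le\varepsilon_\tau(\ell_\tau/\ell)^\sigma$, which holds for all $\ell$. An increment of $w_\tau$ over a distance $u$ is then at most
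$$CB\varepsilon_\tau\ell_\tau^\sigma\sum_\ell\ell^\gamma\min(1,u/\ell)\lesssim B\varepsilon_\tau\ell_\tau^\sigma u^\gamma,$$
and likewise $\|w_\tau\|_\infty\lesssim B\varepsilon_\tau\ell_\tau^\sigma$. This proves (4).

Integrating (4) with the help of (2) gives
$$\int_0^\tau\|w_{\tau'}\|_{C^1}\,d\tau'\lesssim B\delta\le1,\qquad\int_0^\tau\|w_{\tau'}\|_{C^{3/2}}\,d\tau'\lesssim B\varepsilon_\tau\ell_\tau^{-1/2}. \tag{6}$$
The first bound is our substitute for the trajectory length bound of [8]. It shows that $\Phi_\tau$ and its inverse are $C$-Lipschitz.

The continuity equation gives
$$g_\tau\circ\Phi_\tau=g_0\exp\Big(-\int_0^\tau\big(\rho^{-1}\operatorname{div}(\rho w_{\tau'})\big)\circ\Phi_{\tau'}\,d\tau'\Big).$$
Since $g_0$ takes the value $1$, we have $\|g_0-1\|_\infty\lesssim\omega(1)\le\delta$. Together with (6), this proves (5).

Push the densities $q^u$ associated with $\mu_0$ forward by $\Phi_\tau$. This preserves their relative errors, and $W_\infty(\mu_\tau,(\Phi_\tau)_\#q^u)\le h+Cu$. Thus $\mu_\tau$ is a $Ch$-sample of $g_\tau\rho$. Lemmas 1(iv) and 2(i) now give
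$$\|\mathcal V\nu_\tau-w_\tau\|_\infty\lesssim h^{m+1},\qquad|\dot x_i-w_\tau(x_i)|\lesssim h^{m+1}. \tag{7}$$
So the path $\Phi_\tau^{-1}(x_i(\tau))$ has speed $O(h^{m+1})$. It follows that $D(\tau)\lesssim Th^{m+1}\le\delta^{4m}h$, and $D(\tau)\le h/2$ for small $\delta$.

(ii) *Evolution of one band.* For smooth $\varphi$,
$$\frac d{d\tau}\int\varphi\,d\nu_\tau=-\langle L\nu_\tau,\varphi\rangle+\int w_\tau\cdot\nabla\varphi\,d\nu_\tau+\int\nabla\varphi\cdot d\mathcal E_\tau,$$
where
$$\mathcal E_\tau=\frac1N\sum_i(\dot x_i-w_\tau(x_i))\delta_{x_i}-(\mathcal V\nu_\tau-w_\tau)\rho .$$
By (7), $|\mathcal E_\tau|\lesssim h^{m+1}(\mu_\tau+\rho)$.

Fix $\ell\ge h$ and a flow line $x=x(\tau)$ of $w$. Put $F(\tau)=(G_{\ell,t-\tau}\nu_\tau)(x(\tau))$. Then $F(t)=\Delta_\ell\nu_t(x(t))$, and $x(t)$ is an arbitrary point of $M$. Write $G_{\ell,t-\tau}=e^{-c_0(t-\tau)\ell^m}U$ with $U$ localized. Since $\Pi\nu_\tau=0$, the terms containing $L$ cancel, and
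$$F'(\tau)=e^{-c_0(t-\tau)\ell^m}\Big(\int\psi\,d\nu_\tau+\int\nabla_yU(x,y)\cdot d\mathcal E_\tau(y)\Big), \tag{8}$$
where $\psi(y)=(w_\tau(x)\cdot\nabla_x+w_\tau(y)\cdot\nabla_y)U(x,y)$.

*The initial value.* Apply (3) at time $0$ to $U(x,\cdot)$. By Lemmas 1(ii) and 2(i), the three terms are $O((h/\ell)^{1/4})$, $O(\omega(\ell))$ and $O(\omega(1)\ell)$. As $\omega(1)\ell\le\omega(\ell)$,
$$|F(0)|\lesssim\varepsilon(\ell)e^{-c_0(\ell/\ell_t)^m}\lesssim\Omega(\ell,t). \tag{9}$$
For $t=0$, this bounds $X(0)$ without using $(H_0)$.

*The remainder.* The last integral in (8) is $O(h^{m+1}/\ell)$. Its total contribution to $F(t)$ is at most
$$Ch^{m+1}\ell^{-1}\min(\ell_t^{-m},\ell^{-m})\lesssim\Omega(\ell,t).$$

*The commutator.* With $w^a=w_\tau\cdot W_a$,
$$\psi(y)=\sum_aw^a(x)\big(W_a(x)\cdot\nabla_x+W_a(y)\cdot\nabla_y\big)U+\sum_a\big(w^a(y)-w^a(x)\big)W_a(y)\cdot\nabla_yU .$$
Lemma 1(ii) gives, for $b\in\{\gamma,1\}$,
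$$(1+|x-y|/\ell)\,|\psi|\lesssim\ell^{b-1}\|w_\tau\|_{C^b}\,p_\ell,\qquad|\nabla\psi|\lesssim\ell^{-1}\|w_\tau\|_{C^1}\,p_\ell. \tag{10}$$
Next, put $f=\operatorname{div}(\rho w_\tau)$. Integration by parts gives
$$\int\psi\rho=w_\tau(x)\cdot\nabla(U\rho)(x)-\int U(x,y)(f(y)-f(x))\,dy-f(x)\,U1(x).$$
Consequently,
$$\Big|\int\psi\rho\Big|\lesssim\ell^{1/2}\|w_\tau\|_{C^{3/2}}. \tag{11}$$
We now integrate the first term of (8) over two ranges of times.

*Times with $\ell_\tau>\ell$.* Bound the three terms of (3) using Lemma 2(i) with $u=\ell$, (10) with $b=1$, and (4), (5), (11). This gives
$$\Big|\int\psi\,d\nu_\tau\Big|\lesssim B\varepsilon_\tau\ell_\tau^m\Big(\varepsilon(\ell)+B\delta(\ell/\ell_\tau)^{1/2}\Big).$$
By (2), the integral of the right side over these times is at most a constant times
$$B\delta\,\varepsilon(\ell)+B^2\delta\int_\ell^1\varepsilon(u)(\ell/u)^{1/2}\frac{du}u\lesssim B^2\delta\,\varepsilon(\ell).$$
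Here $(1+\tau)\ell^m<1$, so the exponential in (8) is $O(e^{-c_0(\ell/\ell_t)^m})$. As in (9), the contribution to $F(t)$ is $O(B^2\delta\,\Omega(\ell,t))$.

*Times with $\ell_\tau\le\ell$.* By (4) and (10) with $b=\gamma$,
$$|\psi|+\ell_\tau|\nabla\psi|\lesssim B\varepsilon_\tau\ell_\tau^m(\ell_\tau/\ell)^{1-\gamma}p_\ell=B\ell^m\,\Omega(\ell,\tau)\,p_\ell .$$
Split $\nu_\tau=\zeta_\tau+(g_\tau-1)\rho$. Apply Lemma 2(i) with $u=\ell_\tau$ to the first part, and (5) to the second. Since $(h/\ell_\tau)^{1/4}\le\delta$,
$$\Big|\int\psi\,d\nu_\tau\Big|\lesssim B^2\delta\,\ell^m\,\Omega(\ell,\tau).$$
Moreover, $(1+\tau)^{-1}\le\ell^m$ and $\sigma+\frac14\le3m$, so
$$\frac{\Omega(\ell,\tau)}{\Omega(\ell,t)}\le\Big(\frac{1+t}{1+\tau}\Big)^{(\sigma+1/4)/m}\le\big(1+(t-\tau)\ell^m\big)^3 .$$
As $\int_0^\infty e^{-c_0z}(1+z)^3\,dz<\infty$, the contribution is again $O(B^2\delta\,\Omega(\ell,t))$.

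Adding the four contributions proves (ii).

(iii) The functions $X$ and $D$ are continuous, with $X(0)<B$ and $D(0)=0$. Whenever $(H_t)$ holds, (i) and (ii) give the stronger bounds $X(t)\le B/2$ and $D(t)\le h/2$. Hence neither function can reach its threshold on $[0,T]$. ∎

From now on, $B=4C_0$ is fixed.

**Lemma 4 (Restart).** *In the setting of Theorem 1(i), suppose that $\omega(u)\le Ru^{1/4}$ with $R\ge1$, that $t\le T$, and that $h\le\ell_t^2$. Then $\mu_t$ is a $C_1h$-sample of $g_t\rho$, and*
$$|g_t(x)-g_t(y)|\le C_1R\min(|x-y|,\ell_t)^{1/4},$$
*where $C_1\ge1$ does not depend on $R$, $t$ or $h$.*

*Proof.* The first claim is in Lemma 3. The hypotheses give $\varepsilon_t\le2R\ell_t^{1/4}$, so (5) proves the second claim when $|x-y|\le\ell_t$. For larger distances, it suffices to show that $f=(g_t-1)\rho=\nu_t-\zeta_t$ satisfies $\|f\|_\infty\lesssim R\ell_t^{1/4}$.

For $\ell\ge\ell_t$, Lemmas 2 and 3 give $\|\Delta_\ell f\|_\infty\lesssim\Omega(\ell,t)+(h/\ell)^{1/4}$. These bounds sum to $O(\varepsilon_t)$. For $\ell<\ell_t$, split $f$ as in the last two terms of (3). Then (5) and Lemma 1(ii) give
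$$\|\Delta_\ell f\|_\infty\lesssim\omega(\ell)+\varepsilon_t(\ell/\ell_t)^{1/2}+\ell\lesssim R\ell^{1/4}.$$
These bounds sum to $O(R\ell_t^{1/4})$. ∎

## 4 Examples

We give three further instances of the MMD flow covered by Theorem 1, each with a stratified initialization. The last two use the fact that an elliptic symbol applied to a positive first-order elliptic operator is an elliptic pseudodifferential operator [25].

**KSD descent** [17] is the MMD flow of the operator $K_\rho+1\otimes1$, which satisfies A-2 with $s-1$ in place of $s$ and depends continuously on $\lambda$. If $s>(d+3)/2$ and $s\ge5/2$, it reaches $\mathrm{KSD}\asymp N^{-(s-1)/d}$.

**Support points** [20] minimize the energy distance. On the sphere $\mathbb S^d$, $d\ge2$, this corresponds to $k(x,y)=2-\|x-y\|_2$. The kernel is Lipschitz, and its eigenvalue on harmonics of degree $j\ge1$ is a positive multiple of $\Gamma(j-\frac12)/\Gamma(j+d+\frac12)$ [7]. Thus $s=(d+1)/2$, and the flow on the sphere reaches the optimal order $N^{-1/2-1/(2d)}$.

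**Two-layer networks** of the form $z\mapsto\frac1N\sum_i|x_i\cdot z|$, with unit weights, have their parameters in the projective space $\mathbb{RP}^d$. Take uniform inputs on $\mathbb S^d$ and the teacher $\int|x\cdot z|\rho(x)\,dx$. The population loss is a squared MMD, with eigenvalues proportional to $\big(\Gamma(\frac{j-1}2)/\Gamma(\frac{j+d+2}2)\big)^2$ for even $j$. Hence $s=(d+3)/2$, as in [10]. Training only the first layer reaches the $L^2$ error $N^{-1/2-3/(2d)}$, and no choice of weights in either layer improves this order.

## 5 Conclusion and Future Work

For Sobolev kernels and smooth positive targets on compact manifolds, SVGD and the MMD flow produce quadrature rules of optimal order. This holds from a fixed neighborhood of the target, and from the uniform distribution after a tempering phase of bounded length.

Our constants depend on the dimension and on the target, and we have not tried to control that dependence. The proof does not cover Gaussian kernels or targets on $\mathbb R^d$. It also leaves open whether SVGD needs tempering or early stopping to reach these rates, and whether the logarithm is necessary for independent initial points.
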